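\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\prior}{\mathrm{prior}}
\newcommand{\hit}{\mathrm{hit}\,}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gV}{\mathcal{V}}

\title{Pessimistic Relative Trajectory Balance is instance-optimal\\ for off-policy fine-tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relative Trajectory Balance (RTB), or equivalently Trust-PCL, fine-tunes a sequential generative model from off-policy trajectories without importance weights. We determine how many trajectories this requires, for each Markov behavior policy and each target. The total variation error is governed by an explicit modulus, built from hitting probabilities and from the projection of the importance weight onto sums along trajectories. A pessimistic form of RTB attains this modulus with any finite realizable model class. A local minimax lower bound shows that no method improves on it, even with a reward label at every step. The two sample sizes agree up to an absolute constant and the log-size of the class, with no factor depending on the horizon, the temperature, or the range of the rewards. With $n$ trajectories of length $T$, transition-level coverage $C$, $2^d$ models, and noise level $\sigma$, the minimax error is of order $C\sqrt{T}\,d/n+\sigma\sqrt{CTd/n}$.
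\end{abstract}

\section{Introduction}
Fine-tuning a generative model by KL-regularized Reinforcement Learning (RL) amounts to sampling from a pretrained model tilted by a reward \citep{korbak}. The \emph{Relative Trajectory Balance} objective \citep[RTB;][]{venkatraman}, which comes from Generative Flow Networks \citep{bengio,malkin}, learns this distribution from the trajectories of any behavior policy with full support. \citet{deleu} showed that RTB coincides with the RL algorithm Trust-PCL \citep{nachum}. They also found that a variant of REINFORCE matches it on a small task, and suggested that RTB should have clearer benefits on harder ones. This leaves open what can be learned from a given behavior policy with finitely many trajectories, and whether RTB extracts all of it.

Sufficient conditions are known. \citet{jia} showed that trajectory-level regression only needs coverage of individual transitions, at a polynomial cost in the horizon, and left the removal of this cost to future work. \citet{yuan} improved their change of measure and applied it to a trajectory-level Bellman residual. \citet{cao} obtained an $n^{-1/2}$ regret bound for off-policy policy gradient under bounded log-ratios, and used pessimism to pass to single-policy coverage. \citet{ren} studied offline RL with trajectory-level labels, and \citet{hu} bounded the sampling error of flow networks by their balance losses. These results do not determine the difficulty of a given pair of behavior policy and target.

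In this paper, we characterize that difficulty by an explicit modulus and show that a pessimistic form of RTB attains it (Theorem~\ref{thm:main}). RTB sees one number per trajectory and never uses the probabilities of the behavior policy. The matching lower bound holds even for learners that know this policy, know the partition function, and observe a label at every step. We then find the exact minimax rate under the usual coverage assumption (Theorem~\ref{thm:minimax}). With exact rewards, it decays as $1/n$ and grows as the square root of the horizon.

\section{Background}
We consider a finite graph with layers $\mathcal{S}_0=\{s_0\},\mathcal{S}_1,\dots,\mathcal{S}_T,\mathcal{S}_{T+1}=\{\bot\}$. A trajectory $\tau=(s_0,\dots,s_T,\bot)$ consists of transitions $e_t=(s_t,s_{t+1})$, and every state lies on some trajectory. The number of states is arbitrary. A \emph{policy} is a Markov kernel $\pi(s'\mid s)$ that is positive on all transitions. We write $\pi(\tau)$, $\pi(e)$, and $\pi(s)$ for the probabilities of following $\tau$, using $e$, and visiting $s$. For a set $F$ of transitions, $\pi(\hit F)$ is the probability of using at least one of them.

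A function of trajectories is \emph{additive} if it has the form $f(\tau)=\sum_{t=0}^T f(e_t)$. Constants and log-likelihoods of policies are additive. Conversely, if $f$ is additive, then the distribution proportional to $e^{f}$ is a policy. Its kernel is $e^{f(s,s')}z(s')/z(s)$, where $z(s)$ sums $e^f$ over the paths from $s$ to $\bot$. Throughout, $c$ denotes a positive absolute constant whose value may change.

\subsection{Relative trajectory balance and Trust-PCL}
Given a pretrained policy $\pi_\prior$, a reward $r$, and a temperature $\alpha>0$, KL-regularized RL maximizes $J(\pi)=\E_\pi[\sum_t r(e_t)]-\alpha\KL(\pi\|\pi_\prior)$. The solution is
\[
\pi^\star(\tau)=\frac{e^{y^\star(\tau)}}{Z^\star},\qquad y^\star(\tau)=\log\pi_\prior(\tau)+\frac1\alpha\sum_{t=0}^T r(e_t),
\]
where $Z^\star$ is the partition function. When the return equals $-\mathcal{E}(s_T)$ for an energy $\mathcal{E}$, the last state follows the prior tilted by $e^{-\mathcal{E}/\alpha}$. A \emph{model} is a pair $(\pi,Z)$ of a policy and a positive scalar, and its RTB residual is the additive function
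\[
\Delta(\tau)=y^\star(\tau)-\log\big(Z\pi(\tau)\big)=\log\frac{Z^\star\pi^\star(\tau)}{Z\pi(\tau)}.
\]
The Trust-PCL residual is $\alpha\Delta$ \citep{deleu}, so our results apply to both methods. We measure accuracy by the total variation distance between trajectory distributions, which bounds the distance between generated objects.

\subsection{Learning from off-policy trajectories}
The learner receives $n$ independent trajectories $\tau_i$ from a behavior policy $\pi_b$, with labels $y_i=y^\star(\tau_i)+\sigma\xi_i$. The $\xi_i$ are independent standard Gaussians, and $\sigma=0$ is the usual case of exact rewards. We write $\E_b$ and $\E_\star$ for expectations under $\pi_b$ and $\pi^\star$. Since we assume no bound on rewards or likelihood ratios, such data can only control the \emph{clipped loss}
\[
L_\sigma(f)=\E_b\min\{f^2/\sigma^2,1\},\qquad L_0(f)=\pi_b(f\ne0).
\]

Our lower bounds allow more information. An \emph{informed learner} knows the graph, $\pi_b$, $\pi_\prior$, $Z^\star$, and a list of candidate rewards containing the true one. It also observes $r(e_t)/\alpha$ at every step of every trajectory, each with independent Gaussian noise of the same level $\sigma$.

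\section{Instance optimality of RTB}
Two quantities describe how well $\pi_b$ covers $\pi^\star$. The first is the \emph{hitting profile}
\[
\omega(\eps)=\max\big\{\pi^\star(\hit F):\ \pi_b(\hit F)\le\eps\big\}.
\]
The second is defined for every policy $q$ by
\begin{equation}\label{eq:R}
R(q)=\sum_{e}\frac{q(e)^2}{\pi_b(e)}-\sum_{s\ne s_0,\bot}\frac{q(s)^2}{\pi_b(s)}.
\end{equation}
We show in Appendix~\ref{app:change} that $R(q)$ is the second moment of the orthogonal projection, in $L^2(\pi_b)$, of the importance weight $q(\tau)/\pi_b(\tau)$ onto additive functions. In particular, $1\le R(q)\le1+\chi^2(q\|\pi_b)$. We smooth $R$ over policies near the target, and combine the two quantities into the \emph{modulus}
\[
M_\sigma(\eps)=\min\big\{1,\ \omega(\eps)+\Psi(\sigma\sqrt\eps)\big\},\qquad
\Psi(\eta)=\inf_q\Big\{\KL(q\|\pi^\star)+\eta\sqrt{R(q)}\Big\}.
\]
Up to absolute constants, this modulus is exactly what a small loss under $\pi_b$ guarantees under $\pi^\star$.

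\begin{proposition}[Sharp change of measure]\label{prop:transfer}
For all policies $\pi_b,\pi^\star$, all $\sigma\ge0$, and all $\eps>0$,
\[
\tfrac14M_\sigma(\eps)\ \le\ \sup\big\{\E_\star\min\{|f|,1\}:\ f\text{ additive},\ L_\sigma(f)\le\eps\big\}\ \le\ c\,M_\sigma(24\eps).
\]
\end{proposition}

The proof is in Appendix~\ref{app:structure}. To pass from residuals to samplers, note that
\[
\sum_\tau\min\{Z\pi(\tau),Z^\star\pi^\star(\tau)\}=Z^\star\E_\star\min\{e^{-\Delta},1\}\ge Z^\star\big(1-\E_\star\min\{|\Delta|,1\}\big).
\]
The left side is at most $Z$, and at most $\max\{Z,Z^\star\}(1-\TV(\pi,\pi^\star))$. Hence every model satisfies
\begin{equation}\label{eq:certificate}
\TV(\pi,\pi^\star)\le\E_\star\min\{|\Delta|,1\}+\Big(1-\frac{Z^\star}{Z}\Big)_+,\qquad
1-\frac{Z}{Z^\star}\le\E_\star\min\{|\Delta|,1\}.
\end{equation}
It therefore suffices to fit the data without overestimating $Z^\star$.

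Given a finite class $\gH$ of models and a tolerance $\eps$, \emph{pessimistic RTB} returns a model $(\hat\pi,\hat Z)$ with the smallest $Z$ in
\[
\gV=\Big\{h\in\gH:\ \hat L(h)\le\min_{\gH}\hat L+17\eps\Big\},\qquad
\hat L(\pi,Z)=\frac1n\sum_{i=1}^n\ell_\sigma\big(y_i-\log(Z\pi(\tau_i))\big).
\]
Here $\ell_\sigma(x)=1-e^{-x^2/(2\sigma^2)}$ is a bounded version of the square loss, and $\ell_0(x)=\one\{x\neq0\}$. With exact rewards and a realizable class, $\gV$ can be replaced by the set of minimizers of the ordinary empirical RTB loss, so pessimism only breaks ties. Since $\alpha\log Z$ is the initial soft value, this is the pessimism principle of \citet{xie}, which \citet{liu} and \citet{cao} used for fine-tuning.

\begin{theorem}[Instance optimality]\label{thm:main}
Fix any graph, $\pi_b$, $\pi_\prior$, $r$, $\alpha>0$, $\sigma\ge0$, and $n\ge1$.
\begin{enumerate}
\item[(a)] Let $\delta\in(0,1)$ and $\eps\ge\log(2|\gH|/\delta)/n$. Suppose that $\gH$ contains $(\pi^\star,Z^\star)$, or more generally a model with $Z\le Z^\star$ and $L_\sigma(\Delta)\le\eps$. With probability at least $1-\delta$, pessimistic RTB satisfies
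\[
\TV(\hat\pi,\pi^\star)+\big|1-\hat Z/Z^\star\big|\le c\,M_\sigma(c\eps).
\]
\item[(b)] Suppose that two transitions of the same step each have probability at most $1/(64n)$ under $\pi_b$. This holds whenever some step has at least $128n$ transitions. Then there is a reward $r'$ with the same partition function as $r$ such that every informed learner, on at least one of $r$ and $r'$, has total variation error at least
\[
\tfrac1{16}\,M_\sigma\big(1/(64n)\big)
\]
with probability at least $3/8$.
\item[(c)] If $\gH$ contains the solution for $r'$, then pessimistic RTB run on $r'$ satisfies the bound in (a), with the modulus of the original instance.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. This is optimality in the two-point local minimax sense \citep{donoho,cai}. The constraint on the partition function matters. Without it, one could hide a huge reward on an unseen transition and make every instance look hard. Part (c) confirms that the alternative in (b) is no harder for RTB than the original instance. Appendix~\ref{app:extensions} extends (a) to an unconstrained $Z$, adaptive behavior policies, and prompts.

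The modulus also gives the exact rate under the standard assumption that each transition of the target is covered.

\begin{theorem}[Minimax rate]\label{thm:minimax}
We always have $M_\sigma(\eps)\le(2+\sigma)\sqrt{R(\pi^\star)\eps}$. If $\pi^\star(e)\le C\pi_b(e)$ for every transition $e$, then
\[
M_\sigma(\eps)\le4C\sqrt{T+1}\,\eps+\sigma\sqrt{C(T+1)\eps}.
\]
For $C\ge8$, $T\ge3$, and integer $d\ge1$, consider all such instances with a realizable class of $2^d$ models. The smallest total variation error that can be guaranteed with probability $3/4$ is, up to absolute constants,
\[
\min\bigg\{1,\ \frac{C\sqrt T\,d}{n}+\sigma\sqrt{\frac{CTd}{n}}\bigg\}.
\]
Pessimistic RTB attains this rate, and no informed learner improves on it.
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. To compare with regret bounds, note that $J(\pi^\star)-J(\pi)=\alpha\KL(\pi\|\pi^\star)\le2\alpha B\,\TV(\pi,\pi^\star)$ if $|\log(\pi/\pi^\star)|\le B$. The coefficient used by \citet{yuan} and \citet{cao} is one plus the sum of the $\chi^2$ divergences between transition marginals. Formula \eqref{eq:R} subtracts from it the divergences between state marginals.

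\subsection{Reinterpreting the comparison with REINFORCE}
Theorem~\ref{thm:main} locates the advantage of RTB in the merging of trajectories. If the graph is a tree, as for an unrestricted autoregressive model, then every function of $\tau$ is additive and every event is a hitting event. In that case $R(q)=1+\chi^2(q\|\pi_b)$, and the modulus is a trajectory-level coverage quantity of the kind that governs importance sampling. The equality $R(\pi^\star)=1+\chi^2(\pi^\star\|\pi_b)$ also holds when $\pi_b=\pi_\prior$ and the reward is terminal. However, RTB only evaluates likelihoods of whole trajectories. Part (a) therefore applies to any coarser graph on which $\pi_b$, $\pi^\star$, and the models are Markov, even if the learner does not know that graph.

When trajectories merge, the advantage can be exponential. Let each inner layer consist of one bit, let $\pi_b$ be uniform, and let $\sigma=0$. Every transition has probability at least $1/4$, so $M_0(\eps)=0$ for $\eps<1/4$. Thus RTB recovers $\pi^\star$ exactly from $c\log(2|\gH|/\delta)$ trajectories, for every $T$.

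Now take $r=0$, let $\pi^\star=\pi_\prior$ draw independent bits of mean $3/4$, and let $\pi'$ draw independent bits of mean $9/10$. Consider any estimate $\alpha\sum_i v_i(\pi)(y_i-\log\pi(\tau_i))$ of $J(\pi)$ with positive weights, whether exact, clipped, or self-normalized. It vanishes at $\pi^\star$. It is positive at $\pi'$ if every sample has at most $0.8T$ ones, because $(5/6)^{0.8}(5/2)^{0.2}>1$. By Hoeffding's inequality, the estimate prefers the wrong policy with probability at least $1-ne^{-0.18T}$.

This is consistent with the experiment of \citet{deleu}. Their REINFORCE variant uses a batch-mean baseline and raises importance weights to the power $1/T$. Its update is proportional to the gradient of a reweighted RTB loss, with the weights held fixed and $\log Z$ frozen at the batch mean of $y-\log\pi$; see \citet{cao} for the unweighted identity. If the one-step ratios lie in $[1/K,K]$, these weights differ by at most a factor $K^2$ at every horizon. The variant is therefore itself a reweighted form of off-policy RTB.

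\section{Conclusion}
We characterized the statistical difficulty of off-policy fine-tuning for each behavior policy and target, and showed that pessimistic RTB attains it. With exact rewards, a behavior policy is good precisely when it hits the sets of transitions that the target hits. Step-level labels of the same accuracy do not improve the local minimax rate or the worst-case rate.

Our results concern finite graphs with deterministic transitions and Markov behavior policies, and they do not bound the cost of optimizing over $\gH$. The lower bounds use rewards on intermediate transitions. They also hold for terminal energies if the learner sees the prior only through the labels $y_i$, since an additive perturbation can then be absorbed into the prior. They do not cover a learner that knows the reward is terminal and can compute with the prior on the whole graph.

\newpage
\appendix
\noindent{\LARGE\textbf{Appendix}}

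\section{Change of measure for additive functions}\label{app:change}
In this section, we show that $R(q)$ controls additive functions that are small in $L^2(\pi_b)$. Call a function $m$ of transitions \emph{centered} if $\E_b[m(e_t)\mid s_t]=0$, and write $\|m\|^2=\sum_e\pi_b(e)m(e)^2$. Every additive $g$ has a martingale form
\begin{equation}\label{eq:martingale}
g=g_0+\sum_{t=0}^Tm(e_t),\qquad m\text{ centered},\qquad\E_bg^2=g_0^2+\|m\|^2.
\end{equation}
Indeed, let $V(s)$ be the expected sum of $g$ from $s$ onward under $\pi_b$, and take $g_0=V(s_0)$ and $m(s,s')=g(s,s')+V(s')-V(s)$.

Fix a policy $q$. For $e=(s,s')$, put
\[
w(e)=\frac{q(e)}{\pi_b(e)},\qquad w(s)=\frac{q(s)}{\pi_b(s)},\qquad m^+(e)=w(e)-w(s),\qquad m^-(e)=w(e)-w(s').
\]
Flow conservation gives $\E_b[m^+(e_t)\mid s_t]=0$ and $\E_b[m^-(e_t)\mid s_{t+1}]=0$. Expanding the squares and using $w(s_0)=w(\bot)=1$, we get $\|m^+\|^2=\|m^-\|^2=R(q)-1$.

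The additive function $W_q=1+\sum_tm^+(e_t)$ thus satisfies, for every $g$ as in \eqref{eq:martingale},
\begin{equation}\label{eq:projection}
\E_b[W_q\,g]=g_0+\sum_e\pi_b(e)m^+(e)m(e)=g_0+\sum_eq(e)m(e)=\E_qg,\qquad\E_bW_q^2=R(q).
\end{equation}
So $W_q$ is the projection of the importance weight. This controls $|\E_qg|$, but we need to control $\E_q|g|$.

\begin{lemma}\label{lem:L1}
For every policy $q$ and every additive $g$, we have $\E_q|g|\le c\sqrt{R(q)\,\E_bg^2}$.
\end{lemma}

\begin{proof}
We use the inequality of \citet{davis}: a martingale with $Y_0=0$ satisfies $\E\max_k|Y_k|\le c\,\E\big(\sum_k(Y_{k+1}-Y_k)^2\big)^{1/2}$.

Write $R=R(q)$ and $\Lambda=\E_q\max_tw(e_t)$. Let $m$ be centered, and let $a(s)=\E_q[m(e_t)\mid s_t=s]$ be its drift under $q$. Since $m$ is centered, $q(s)a(s)$ is the sum of $\pi_b(e)m^+(e)m(e)$ over the transitions leaving $s$. By Cauchy--Schwarz,
\begin{equation}\label{eq:drift}
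\E_q\sum_t|a(s_t)|\le\sqrt{R-1}\,\|m\|,
\end{equation}
and also
\[
\E_q\Big(\sum_tm(e_t)^2\Big)^{1/2}\le\E_q\bigg[\Big(\max_tw(e_t)\Big)^{1/2}\Big(\sum_t\frac{m(e_t)^2}{w(e_t)}\Big)^{1/2}\bigg]\le\sqrt\Lambda\,\|m\|.
\]
Applying Davis' inequality under $q$ to the increments $m(e_t)-a(s_t)$ gives
\begin{equation}\label{eq:maximal}
\E_q\max_k\Big|\sum_{t<k}m(e_t)\Big|\le c\big(\sqrt\Lambda+\sqrt R\big)\|m\|.
\end{equation}

It remains to bound $\Lambda$. We use a forward--backward decomposition in the manner of \citet{lyons}:
\[
w(e_k)=1+\sum_{t\le k}m^+(e_t)-\sum_{t<k}m^-(e_t).
\]
Inequality \eqref{eq:maximal} applies to $m^+$. The time reversals of $q$ and $\pi_b$ are Markov chains with the same $w$, $R$, and $\Lambda$, so \eqref{eq:maximal} also bounds the suffix sums of $m^-$. Each prefix sum is a difference of two suffix sums. Therefore $\Lambda\le1+c(\sqrt\Lambda+\sqrt R)\sqrt R$. As $\Lambda$ is finite and $R\ge1$, this implies $\Lambda\le cR$. Substituting into \eqref{eq:maximal} and using \eqref{eq:martingale} proves the lemma.
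\end{proof}

\section{Additive functions with a small clipped loss}\label{app:structure}
We now reduce the clipped loss to the square loss, outside a set of transitions that is rarely hit. The next lemma is in the spirit of the martingale decomposition of \citet{gundy}, and of the gradient lemma of \citet{dolgopyat} for uniformly elliptic chains. Here the good part must remain additive, and no ellipticity is available.

\begin{lemma}\label{lem:decomposition}
Let $f$ be additive and $L=\E_b\min\{f^2,1\}$. There are an additive $g$ and a set $F$ of transitions such that $f=g$ on every trajectory avoiding $F$, and
\[
\pi_b(\hit F)\le24L,\qquad\E_bg^2\le2162L.
\]
\end{lemma}

\begin{proof}
If $L\ge1/8$, take $g=0$ and let $F$ contain all transitions. Assume now that $L<1/8$. Put $\varphi(x)=\min\{x^2,1\}$, which satisfies $\varphi(x+y)\le2\varphi(x)+2\varphi(y)$. For $s\in\mathcal{S}_t$, let $V(s)$ attain
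\[
u(s)=\min_{v\in\mathbb{R}}\E_b\Big[\varphi\Big(\sum_{j\ge t}f(e_j)-v\Big)\ \Big|\ s_t=s\Big],
\]
so that $V(\bot)=u(\bot)=0$. Put $\bar f(s,s')=f(s,s')+V(s')-V(s)$. Call $s$ \emph{good} if $u(s)<1/8$.

\emph{Step 1: a maximal inequality.} Start the chain at $s\in\mathcal{S}_t$ with an offset $x\in\mathbb{R}$, and define
\[
G_k=x+\sum_{t\le j<k}\bar f(e_j),\qquad N_k=\E_b[\varphi(G_{T+1})\mid s_t,\dots,s_k].
\]
We have $G_{T+1}-G_k=\sum_{j\ge k}f(e_j)-V(s_k)$. The Markov property and the definition of $u$ give
\begin{equation}\label{eq:N}
u(s_k)\le N_k,\qquad\varphi(G_k)\le2N_k+2u(s_k)\le4N_k.
\end{equation}
The process $N$ is a nonnegative martingale. If $s$ is good and $x=0$, then $N_t=u(s)<1/8$, and Doob's inequality yields
\begin{equation}\label{eq:restart}
\pi_b\Big(\max_k\Big|\sum_{t\le j<k}\bar f(e_j)\Big|\ge1\ \Big|\ s_t=s\Big)\le\frac12.
\end{equation}

From now on, take $s=s_0$ and $x=V(s_0)$, so that $G_{T+1}=f$ and $N_0=L$. By \eqref{eq:N}, $s_0$ is good and $|G_0|<1$. Let $F_0$ consist of the transitions that have $|\bar f(e)|\ge2$ or enter a state that is not good. By \eqref{eq:N}, a trajectory with $\max_kN_k<1/8$ avoids $F_0$. Hence $\pi_b(\hit F_0)\le8L$.

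\emph{Step 2: the stopped sum.} Let $\kappa$ be the first $t$ with $e_t\in F_0$, or $T+1$ if there is none, and let $Y=G_\kappa$. For $j\ge0$, put $p_j=\pi_b(\max_{k\le\kappa}|G_k|\ge1+3j)$. Step 1 gives $p_0\le8L$.

At the first time $k\le\kappa$ at which $|G_k|\ge1+3j$, the state $s_k$ is good and $|G_k|<3+3j$. Reaching $4+3j$ then requires a further displacement larger than $1$. By \eqref{eq:restart}, $p_{j+1}\le p_j/2$. Since $Y=f$ unless $F_0$ is hit,
\[
\E_bY^2\le\E_b\varphi(Y)+\sum_{j\ge0}(4+3j)^2p_j\le9L+8L\cdot134=1081L.
\]

\emph{Step 3: restoring additivity.} Let $U(s)$ be the expected sum of $\bar f$ under $\pi_b$, from $s$ until just before the next transition in $F_0$, or until $\bot$ if there is none. The function
\[
m(s,s')=\one\{(s,s')\notin F_0\}\big(\bar f(s,s')+U(s')\big)-U(s)
\]
is centered. By telescoping, $Y=g_0+\sum_{t=0}^T\one\{\kappa\ge t\}m(e_t)$, where $g_0=V(s_0)+U(s_0)$. For $s\in\mathcal{S}_t$, put $\rho(s)=\pi_b(\kappa\ge t\mid s_t=s)$. Orthogonality of martingale increments and the Markov property give
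\[
\E_bY^2=g_0^2+\sum_{e=(s,s')}\pi_b(e)\rho(s)m(e)^2.
\]
Let $D=\{s\ne\bot:\rho(s)<1/2\}$ and $g=g_0+\sum_t\one\{s_t\notin D\}m(e_t)$. Then $g$ is additive and $\E_bg^2\le2\E_bY^2$. Let $F$ consist of $F_0$ and the transitions leaving a state of $D$. On trajectories avoiding $F$, we have $g=Y=f$.

Finally, condition on the last visit to $D$ being at $s\in\mathcal{S}_t$. Given $s_t=s$, this event is independent of the past. So $F_0$ was hit before time $t$ with conditional probability $1-\rho(s)>1/2$. It follows that $D$ is visited with probability at most $2\pi_b(\hit F_0)$, and $\pi_b(\hit F)\le24L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
\emph{Upper bound.} Let $\sigma>0$. Applying Lemma~\ref{lem:decomposition} to $f/\sigma$ and rescaling, we obtain $F$ and $g$ with $\pi_b(\hit F)\le24\eps$, $\E_bg^2\le c\sigma^2\eps$, and $f=g$ on trajectories avoiding $F$. With $\bar g=\min\{|g|,1\}$, this gives
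\[
\E_\star\min\{|f|,1\}\le\omega(24\eps)+\E_\star\bar g.
\]
For every policy $q$, the Gibbs variational inequality and Lemma~\ref{lem:L1} yield
\[
\tfrac12\E_\star\bar g\le1-\E_\star e^{-\bar g}\le-\log\E_\star e^{-\bar g}\le\KL(q\|\pi^\star)+\E_q\bar g\le\KL(q\|\pi^\star)+c\,\sigma\sqrt{\eps R(q)}.
\]
Taking the infimum over $q$ gives $\E_\star\bar g\le c\,\Psi(\sigma\sqrt\eps)$, as required. The case $\sigma=0$ follows by letting $\sigma\downarrow0$, since $L_\sigma\le L_0$ and $\Psi(\eta)\le\eta\sqrt{R(\pi^\star)}$.

\emph{Lower bound.} We construct an additive $f$ with
\begin{equation}\label{eq:deficit}
L_\sigma(f)\le\eps,\qquad\E_\star e^{-f}\le1-M_\sigma(\eps)/4.
\end{equation}
This suffices because $1-e^{-f}\le\min\{|f|,1\}$. There are two candidates.

(i) Let $F$ attain $\omega(\eps)$, and set $f(e)=\one\{e\in F\}$. Then $L_\sigma(f)\le\eps$ and $\E_\star e^{-f}\le1-\omega(\eps)/2$.

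(ii) Let $\eta=\sigma\sqrt\eps$, and let $f$ minimize $\E_\star e^{-f}$ over the compact convex set of additive functions with $\E_bf^2\le\eta^2$. Then $L_\sigma(f)\le\eps$. Let $q$ be the policy proportional to $\pi^\star e^{-f}$. First-order optimality says that $\E_qf\ge\E_qg$ for every $g$ in this set. Taking $g=\eta W_q/\sqrt{R(q)}$ and using \eqref{eq:projection}, we get
\[
-\log\E_\star e^{-f}=\KL(q\|\pi^\star)+\E_qf\ge\KL(q\|\pi^\star)+\eta\sqrt{R(q)}\ge\Psi(\eta).
\]
Hence $\E_\star e^{-f}\le1-\min\{1,\Psi(\eta)\}/2$.

The better of the two candidates satisfies \eqref{eq:deficit}.
\end{proof}

\section{Proof of instance optimality}\label{app:main}
\paragraph{Part (a).}
For a model $h$ with residual $\Delta$, put $L(h)=L_\sigma(\Delta)$ and $X=\ell_\sigma(\Delta(\tau)+\sigma\xi)-\ell_\sigma(\sigma\xi)$. If $\sigma>0$ and $v=\Delta(\tau)/\sigma$, then $\E[X\mid\tau]=(1-e^{-v^2/4})/\sqrt2$ and $|X|\le\min\{|v|,1\}$. If $\sigma=0$, then $X=\one\{\Delta\ne0\}$. In both cases,
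\[
|X|\le1,\qquad L(h)/7\le\E X\le L(h),\qquad\E X^2\le L(h).
\]
Since $e^x\le1+x+x^2$ on $[-1,1]$, we obtain
\begin{equation}\label{eq:mgf}
\E e^{-X/14}\le e^{-L(h)/196},\qquad\E e^{X}\le e^{2L(h)}.
\end{equation}
Let $\bar X(h)$ be the sample mean of $X$, and let $h^\circ$ be the model in the hypothesis of (a). By Markov's inequality and a union bound, with probability at least $1-\delta$,
\[
\bar X(h)\ge L(h)/14-14\eps\quad\text{for all }h\in\gH,\qquad\bar X(h^\circ)\le3\eps.
\]
The difference $\hat L(h)-\bar X(h)$ does not depend on $h$. Therefore $h^\circ\in\gV$, which gives $\hat Z\le Z^\star$. Moreover, every $h\in\gV$ has $\bar X(h)\le20\eps$, and so $L(h)\le476\eps$. Proposition~\ref{prop:transfer} and \eqref{eq:certificate} complete the proof. The same argument applies to any subset of $\gV$ containing $h^\circ$, such as the set of exact fits when $\sigma=0$ and the class is realizable.

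\paragraph{Indistinguishable rewards.}
For a function $f$ of transitions, define
\[
I_\sigma(f)=\E_b\min\Big\{1,\ \frac{f(\tau)^2+\sum_tf(e_t)^2}{8\sigma^2}\Big\},\qquad I_0(f)=\pi_b\big(f(e_t)\neq0\text{ for some }t\big).
\]
Two Gaussian vectors with covariance $\sigma^2\mathrm{Id}$ whose means differ by $v$ have Hellinger affinity $e^{-|v|^2/(8\sigma^2)}$. So one observation of an informed learner has affinity at least $1-I_\sigma(f)$ under the rewards $r$ and $r-\alpha f$. This also holds for $\sigma=0$. Affinities multiply over independent observations, and an affinity $A$ implies total variation at most $\sqrt{1-A^2}$. Thus
\begin{equation}\label{eq:test}
I_\sigma(f)\le\frac1{32n}\quad\Longrightarrow\quad\text{the two laws of the data are within total variation }\tfrac14.
\end{equation}

\paragraph{Part (b).}
Let $\eps_n=1/(64n)$. We may assume that $M_\sigma(\eps_n)>0$. Let $f_1$ be the function constructed for \eqref{eq:deficit} at level $\eps_n$, and put $\beta=1-\E_\star e^{-f_1}\ge M_\sigma(\eps_n)/4$.

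In case (i), we have $I_\sigma(f_1)\le\eps_n$ directly. In case (ii), we represent $f_1$ in the form \eqref{eq:martingale}, adding the constant to the first transition. Then $\E_b\sum_tf_1(e_t)^2=\E_bf_1^2\le\sigma^2\eps_n$, so again $I_\sigma(f_1)\le\eps_n$.

Let $e',e''$ be the two rare transitions. No trajectory uses both. We choose $f$ so that $\pi'=\pi^\star e^{-f}$ has total mass one.
\begin{itemize}
\item If $\pi^\star(e')\le\beta/2$, start from $f_1$ and decrease its value on $e'$ until the total mass is one. The trajectories avoiding $e'$ have mass at most $1-\beta$, so $\pi'(e')\ge\beta$.
\item Otherwise, let $f$ vanish outside $\{e',e''\}$, with values that move mass $\beta/2$ from the trajectories using $e'$ to those using $e''$.
\end{itemize}
In both cases, $\TV(\pi',\pi^\star)\ge\beta/2$, and $I_\sigma(f)$ and $L_\sigma(f)$ are at most $2\eps_n$.

The reward $r'=r-\alpha f$ has solution $(\pi',Z^\star)$. No output is at distance less than $\beta/4$ from both $\pi^\star$ and $\pi'$. By \eqref{eq:test}, the two probabilities of an error of at least $\beta/4$ sum to at least $3/4$. This proves (b).

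\paragraph{Part (c).}
The residual of $(\pi',Z^\star)$ for the reward $r$ is $f$, and $L_\sigma(f)\le2\eps_n\le\eps$. Proposition~\ref{prop:transfer} and \eqref{eq:certificate} give $\TV(\pi',\pi^\star)\le cM_\sigma(c\eps)$. On the instance $r'$, the proof of (a) shows that the output has $\hat Z\le Z^\star$ and a residual $\Delta'$ with $L_\sigma(\Delta')\le476\eps$. Hence
\[
\E_{\pi'}\min\{|\Delta'|,1\}\le\E_\star\min\{|\Delta'|,1\}+\TV(\pi',\pi^\star)\le cM_\sigma(c\eps).
\]
Applying \eqref{eq:certificate} to $r'$ concludes the proof. \qed

\section{Minimax rate under transition-level coverage}\label{app:minimax}
\paragraph{Bounds on the modulus.}
Both bounds in Theorem~\ref{thm:minimax} are trivial for $\eps>1/2$, so assume that $\eps\le1/2$. Write $R=R(\pi^\star)$. We have $\Psi(\eta)\le\eta\sqrt R$, and under coverage \eqref{eq:R} gives $R\le C(T+1)$. It remains to bound $\omega$.

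Fix $F$ with $\pi_b(\hit F)\le\eps$. Let $h(s)$ be the probability that $\pi_b$, started at $s$, hits $F$. For $e=(s,s')$, set $h(e)=1$ if $e\in F$ and $h(e)=h(s')$ otherwise. Then $m(e)=h(e)-h(s)$ is centered, and $\E_bh(e_t)=\E_bh(s_t)\le\eps$. Using $h(\bot)=0$ and $0\le h(s')\le h(e)\le1$, we get
\begin{align*}
\|m\|^2&=\sum_t\E_b\big[h(e_t)^2-h(s_t)^2\big]\le\sum_t\E_b\big[h(e_t)^2-h(s_{t+1})^2\big]\\
&\le2\sum_t\E_b\big[h(e_t)-h(s_{t+1})\big]=2h(s_0)\le2\eps.
\end{align*}
Let $\kappa$ be the first $t$ with $e_t\in F$, or $T$ if there is none. Then $\one\{\hit F\}=h(s_0)+\sum_{t\le\kappa}m(e_t)$. Taking expectations under $\pi^\star$ and using \eqref{eq:drift},
\[
\pi^\star(\hit F)\le\eps+\sqrt{2(R-1)\eps}\le2\sqrt{R\eps}.
\]
This proves the first bound.

For the second bound, consider a trajectory that hits $F$. The increments $(h(e_t)-\frac12)_+-(h(s_t)-\frac12)_+$ for $t\le\kappa$ sum to $\frac12$, and each is at most $|m(e_t)|\one\{h(e_t)>\frac12\}$. Markov's inequality gives $\pi_b(h(e_t)>\frac12)\le2\eps$ for each $t$. By coverage and Cauchy--Schwarz,
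\[
\pi^\star(\hit F)\le2C\sum_e\pi_b(e)|m(e)|\one\{h(e)>\tfrac12\}\le2C\sqrt{2\eps}\sqrt{2\eps(T+1)}=4C\sqrt{T+1}\,\eps.
\]
The upper bound on the minimax rate now follows from Theorem~\ref{thm:main}(a) with $\delta=1/4$.

\paragraph{A family of hard instances.}
A \emph{ring} has states $(x,t)\in\mathbb{Z}_T\times\{1,\dots,T\}$. It is entered from $s_0$, has moves $(x,t)\to(x\pm1,t+1)$, and exits to $\bot$. Within a ring, both $\pi_b$ and $\pi_\prior$ start at a uniform position and make independent moves. The move $+1$ has probability $1/2$ under $\pi_b$ and $1-1/(8T)$ under $\pi_\prior$. Positions are uniform at every time under both policies. So, conditionally on entering the ring, a transition is at most twice as likely under $\pi_\prior$ as under $\pi_b$.

The graph consists of $2d$ disjoint rings indexed by $(j,\pm)$, together with one extra path. For a parameter $p\in(0,1/2]$, each ring is entered with probability $p/(2d)$ under $\pi_\prior$ and $4p/(dC)$ under $\pi_b$. The remaining mass, which is at least $1/2$, follows the extra path.

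Let $f$ be one of the following additive functions on a ring:
\[
f_{\mathrm{visit}}=\text{number of visits to position }0,\qquad f_{\mathrm{drift}}=\frac{\text{sum of the moves}}{T-1}.
\]
Both are at least $-1$. Both equal $1$ when all moves are $+1$, which has prior probability at least $7/8$. For $\gamma\in(0,1]$, the prior mean $z$ of $e^{-\gamma f}$ within a ring therefore satisfies
\[
z\le\tfrac78e^{-\gamma}+\tfrac18e^{\gamma}\le\tfrac78(1-\gamma/2)+\tfrac18(1+2\gamma)\le1-\gamma/6.
\]

For $\theta\in\{\pm\}^d$, let the reward be $-\alpha\gamma f$ on the rings $(j,\theta_j)$ and zero elsewhere. All these instances have partition function $Z=1-p(1-z)/2\in[3/4,1]$, and their solutions $(\pi_\theta,Z)$ form the class $\gH$. We have $\pi_\theta(\tau)\le4\pi_\prior(\tau)$. Thus $\pi_\theta(e)/\pi_b(e)$ is at most $4\cdot2\cdot C/8=C$ on the rings, and at most $2$ on the extra path.

\paragraph{The lower bound.}
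We use Assouad's method \citep{tsybakov}. Flipping $\theta_j$ changes the reward on two rings, which $\pi_b$ enters with total probability $8p/(dC)$. Let $I$ be the value of $I_\sigma$ for this change.
\begin{itemize}
\item For $f_{\mathrm{visit}}$, take $\gamma=1$ and $p=\min\{1/2,\ dC\sqrt T/(1280n)\}$. By Doob's $L^2$ inequality, the fair walk visits at most $1+4\sqrt T$ distinct positions on average. As its start is uniform, it visits $0$ with probability at most $5/\sqrt T$. Hence $I\le40p/(dC\sqrt T)\le1/(32n)$.
\item For $f_{\mathrm{drift}}$ and $\sigma>0$, take $p=1/2$ and $\gamma=\min\{1,\ \sigma\sqrt{dC(T-1)/(32n)}\}$. Under the fair walk, $f(\tau)^2$ and $\sum_tf(e_t)^2$ both have mean $1/(T-1)$. Hence $I\le\gamma^2/(dC\sigma^2(T-1))\le1/(32n)$.
\end{itemize}

Given an output $\hat\pi$, guess $\theta_j$ to be the sign of the ring in pair $j$ with the smaller $\hat\pi$-mass. For uniform $\theta$, \eqref{eq:test} shows that each guess is wrong with probability at least $3/8$. So for some $\theta$, at least $d/8$ guesses are wrong with probability at least $2/7>1/4$.

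Under $\pi_\theta$, the two rings of a pair differ in mass by $p(1-z)/(2dZ)\ge p\gamma/(12d)$. Each wrong guess contributes at least this much to $\|\hat\pi-\pi_\theta\|_1$. Therefore $\TV(\hat\pi,\pi_\theta)\ge p\gamma/192$ with probability at least $2/7$. Choosing the construction with the larger $p\gamma$ proves Theorem~\ref{thm:minimax}. \qed

\section{Extensions of the upper bound}\label{app:extensions}
\paragraph{Unconstrained partition function.}
Suppose that we only have a finite policy class $\Pi$ containing $\pi^\star$. From one extra observation $(\tau_0,y_0)$, form all models with $\pi\in\Pi$ and $\log Z=y_0-\log\pi(\tau_0)+\sigma k/n$, for integers $|k|\le n^2$. Unless $|\xi_0|>n$, one of them has policy $\pi^\star$ and $0\le\log(Z^\star/Z)\le\sigma/n$. Theorem~\ref{thm:main}(a) then applies with $|\gH|\le(2n^2+1)|\Pi|$, at an additional failure probability of $2e^{-n^2/2}$. For $\sigma=0$, we have $|\gH|\le|\Pi|$ and there is no additional failure probability.

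\paragraph{Adaptive behavior policies.}
Suppose that $\gH$ contains $(\pi^\star,Z^\star)$ and that $\tau_i$ is drawn from a policy $\pi_b^{(i)}$ chosen using earlier data. The bounds \eqref{eq:mgf} hold conditionally on the past. The same proof shows that the output satisfies $\frac1n\sum_iL_\sigma^{(i)}(\Delta)\le476\eps$, where $L_\sigma^{(i)}$ is the clipped loss under $\pi_b^{(i)}$. At least half of these terms are at most $952\eps$. So for at least half of the rounds $i$, the bound of Theorem~\ref{thm:main}(a) holds with the modulus of $\pi_b^{(i)}$.

\paragraph{Prompts.}
Suppose that $s_1$ is a prompt drawn from a known distribution $\nu$ shared by all models and by $\pi_b$. Each model now has a partition function $Z(s_1)$, and we assume that $\gH$ contains the solution. The residual is still additive. The proof of (a) shows that, with probability at least $1-\delta$, the solution lies in $\gV$ and every member of $\gV$ has $\E_\star\min\{|\Delta|,1\}\le\zeta$, where $\zeta=cM_\sigma(c\eps)$.

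Select a member of $\gV$ minimizing
\[
\max_{(\pi',Z')\in\gV}\E_\nu\big(1-Z'(s_1)/Z(s_1)\big)_+.
\]
By the second inequality in \eqref{eq:certificate}, applied to each prompt, this criterion is at most $\zeta$ at the solution. The selected model therefore has $\E_\nu(1-Z^\star/\hat Z)_+\le\zeta$. The first inequality in \eqref{eq:certificate} then bounds its total variation error, averaged over prompts, by $2\zeta$.

\end{document}
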